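# HOW MANY SAMPLE POINTS DOES A SECOND ORDER STEP NEED? THE EXPONENT 4/3 IN DETERMINISTIC DERIVATIVE FREE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT: A linear interpolation model in $\mathbb R^n$ requires $n+1$ function values, and a complete quadratic model about $n^2/2$. Underdetermined quadratic models aim at the progress of the latter for the price of the former. We study how far this is possible in the worst case.

Let $f$ have an $L$-Lipschitz Hessian, let $f(0)-\inf f\le\Gamma$, and put $T=\Gamma L^{1/2}\epsilon^{-3/2}$. We prove that every deterministic method based on exact function values needs, in the worst case, $\Omega(n^{4/3}T)$ evaluations to reach $\|\nabla f\|\le\epsilon$. This holds for large $n$ and for $T$ between a constant multiple of $n^{2/3}$ and any fixed power of $n$, with constants depending on that power.

We also give a method, based on partially sampled quadratic models, that needs $\mathcal O(n^2+n^{4/3}T)$ evaluations. In the stated range the deterministic evaluation complexity is therefore $\Theta(n^{4/3}T)$, with no logarithmic gap.

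KEYWORDS: Derivative free optimization, underdetermined interpolation, quadratic models, evaluation complexity, lower bounds.

AMS SUBJECT CLASSIFICATION (2020): 65D05, 90C26, 90C56, 90C60.

## 1. Introduction

Model based methods for derivative free optimization replace Taylor polynomials by polynomials fitted to function values. A basic design question is how many values to spend on each model.

Conn, Scheinberg, and Vicente [9] analyzed sample sets with more points, and with fewer points, than complete interpolation requires. For a function with a Lipschitz Hessian, quadratic regression on a well poised set has the same order of accuracy as the Taylor model. For a minimum norm underdetermined model, they obtain this accuracy only after projecting the error onto a subspace determined by the sample set [9, Theorem 5.3]. Their bound on its full gradient is no better than the one for linear interpolation. Nevertheless, such models work well in practice, notably in Powell's approach [14], which carries curvature information from one iteration to the next.

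This suggests a quantitative question. Let $\mathcal F_n(L,\Gamma)$ be the class of twice differentiable functions on $\mathbb R^n$ such that
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|\quad\text{for all }x,y,\qquad f(0)-\inf f\le\Gamma .$$
With exact derivatives, a point with $\|\nabla f\|\le\epsilon$ can be found in $\mathcal O(T+1)$ iterations [13], where
$$T=\Gamma L^{1/2}\epsilon^{-3/2}.$$
Can a method that reuses its samples make the same progress with $\mathcal O(n)$ new values per iteration? If not, how many does it need?

For deterministic methods, we show that the answer is of order $n^{4/3}$. Precisely, for each fixed $a\ge1$, all large $n$, and $C_an^{2/3}\le T\le n^a$, the optimal worst case number of exact evaluations is
$$\Theta\big(n^{4/3}\,\Gamma L^{1/2}\epsilon^{-3/2}\big),$$
with constants depending only on $a$. The main contribution is the lower bound. It places no restriction on the type of model, the geometry of the sample sets, the memory, or the computation between evaluations.

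The closest earlier results are the following.

- Cartis, Gould, and Toint [6] obtained essentially $\mathcal O(n^2T)$ evaluations with finite differences. Doikov and Grapiglia [10] reduced the leading term to $\mathcal O(n^{3/2}T)$ by reusing Hessians. For functions with Lipschitz gradients, methods in the style of Powell are analyzed in [7, 8].
- Adil, Bullins, Sidford, and Zhang [1] obtained $n+n^{1/3}T$ gradient evaluations, up to logarithmic factors. The exponent in our upper bound is theirs, once a gradient is charged $n$ values. So is the idea of combining an old Hessian with an accelerated inner iteration. We give a short derivative free argument without logarithms, related also to Newton–CG methods [15].
- Carmon, Duchi, Hinder, and Sidford proved the lower bound $\Omega(T)$ in sufficiently high dimension [4], and stronger bounds for gradient methods [5], sharpened in [17]. Xia and Yuan [16] obtained zeroth order lower bounds containing a factor $n$, under first order smoothness. We know of no earlier lower bound for $\mathcal F_n(L,\Gamma)$ in which $T$ is multiplied by a superlinear power of $n$.

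We borrow resisting oracles and tridiagonal quadratics from [12], and chains of hidden directions from [4, 5]. Two difficulties have to be overcome. First, one quadratic must withstand order $n^2$ evaluations, so its hidden directions cannot be chosen orthogonal to the sample points. Second, the chain must be much longer than the dimension, so variables have to be reused.

Section 2 proves the upper bound. Section 3 studies what an underdetermined sample set can reveal about a quadratic. Section 4 derives the lower bound, and Section 5 discusses its consequences and limits.

**1.1. Basic facts and notation.** A *deterministic method* generates points one at a time. Each point is determined by $n,L,\Gamma,\epsilon$ and the exact values of $f$ at the earlier points. The *cost* of the method on $f$ is the index of the first point with $\|\nabla f\|\le\epsilon$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The orthogonal projector onto a subspace $V$ of vectors or matrices is $\Pi_V$. We put $u\circ v=uv^\top+vu^\top$.

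For a smooth function $F$, let $\|\mathcal D^jF\|$ be the supremum of the absolute value of its $j$-th derivative along unit speed lines. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal [3]. Hence $\|\mathcal D^3F\|$ is a Lipschitz constant for $\nabla^2F$.

If $z$ is uniform on the unit sphere of a $d$-dimensional subspace $V$, then for symmetric $Q$ and $t>0$,
$$\mathbb E\,zz^\top=\frac{\Pi_V}{d},\qquad \mathbb E(z^\top Qz)^2\le\frac{\langle Q,\Pi_V\rangle^2+2\|Q\|_F^2}{d^2},\qquad \mathbb P(z^\top x>t\|x\|)\le e^{-dt^2/2}.\tag{1}$$
The first two relations come from the standard moment formulas, and the third is the spherical cap estimate [2]. Probability is used only to prove that suitable vectors exist.

## 2. Partially sampled models and the upper bound

In this section we normalize $L=1$. We first record that the action of a model Hessian on a subspace can be sampled with $\mathcal O(n)$ points per dimension.

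**Lemma 2.1.** *Fix $x\in\mathbb R^n$. With $2n+1$ evaluations one can compute $g$ with $\|g-\nabla f(x)\|\le1/10$. Let $u_1,u_2,\dots$ be orthonormal vectors, chosen adaptively. With $n+1$ further evaluations per vector one can compute $Hu_1,Hu_2,\dots$ in turn, where $H$ is a single symmetric matrix with $\|H-\nabla^2f(x)\|\le1/10$.*

**Proof:** Put $h=1/(30n^{3/2})$. Central differences give $g$ with error at most $\sqrt n h^2/6$. The vector $d_j$ with entries
$$\big[f(x+hu_j+he_i)-f(x+hu_j)-f(x+he_i)+f(x)\big]/h^2,\qquad i=1,\dots,n,$$
differs from $\nabla^2f(x)u_j$ by at most $h$ in each entry.

Let $a_j$ be the projection of $d_j-\nabla^2f(x)u_j$ onto $\{u_1,\dots,u_{j-1}\}^\perp$, and define
$$H=\nabla^2f(x)+\sum_j\big(u_j\circ a_j-(u_j^\top a_j)u_ju_j^\top\big).$$
The sum has norm at most $3n^{3/2}h=1/10$. The vectors $Hu_j$ and $d_j$ have the same projection onto $\{u_1,\dots,u_{j-1}\}^\perp$. The other components of $Hu_j$ are already known by symmetry. ■

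**Algorithm 2.1.** Put $\kappa=\lceil n^{2/3}\rceil$, $k=\lceil\sqrt\kappa\,\rceil$, and $x=0$. Repeat the following steps, where $g$ and $H$ come from Lemma 2.1 at the current point and $q(d)=g^\top d+\frac12d^\top Hd$.

1. At the first iteration, and every $\kappa$ iterations afterwards, compute and store a complete Hessian approximation $B$ by Lemma 2.1.
2. If $B$ has an eigenvalue below $-\kappa-2$, take a corresponding unit eigenvector $d$ with $g^\top d\le0$. Replace $x$ by $x+d$ and begin a new iteration.
3. Put $M=B+(2\kappa+4)I$ and $K=H+4I$. Sample $H$ on
$$S=\operatorname{span}\{(M^{-1}K)^iM^{-1}g:\ 0\le i\le k\},$$
building an orthonormal basis one vector at a time.
4. Minimize $q(d)$ over $d\in S$, $\|d\|\le1$. If the minimum is at most $-1$, replace $x$ by $x+d$ and begin a new iteration. Otherwise return the point given by the next lemma.

The steps have length at most one, so $\|B-H\|\le\kappa-1+1/5\le\kappa$. In Steps 3 and 4 we therefore have
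$$M\succeq\kappa I,\qquad 0\preceq M-K\preceq3\kappa I.\tag{2}$$

**Lemma 2.2.** *If the minimum in Step 4 exceeds $-1$, one can compute, without further evaluations, a vector $d$ with $\|\nabla f(x+d)\|\le20$.*

**Proof:** Applying the hypothesis to opposite unit vectors shows that $H\succeq-2I$ as a quadratic form on $S$. Thus $K\succeq2I$ on $S$. Let $s$ minimize $g^\top s+\frac12s^\top Ks$ on $S$. If $\|s\|\ge1$, convexity gives $q(s/\|s\|)\le-2$, a contradiction. Hence $\|s\|<1$ and
$$-\tfrac12s^\top Ks=g^\top s+\tfrac12s^\top Ks\ge q(s)>-1 .$$

Let $\mathcal A$ be the compression of $M^{-1}K$ to $S$ in the inner product defined by $M$. It is self-adjoint, its spectrum lies in $(0,1]$, and $\mathcal As=-M^{-1}g$. We use the classical residual polynomial of degree $k$ (see [11]) defined by
$$p(\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.$$
It satisfies $p(0)=1$, and $|p(t)|\le1$ and $\sqrt t\,|p(t)|\le1/(2k+1)$ on $[0,1]$.

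Put $\tilde s=s-p(\mathcal A)s$. Then $\tilde s^\top K\tilde s\le4s^\top Ks\le8$, so $\|\tilde s\|\le2$. The vector $\tilde s$ is a combination of the generators of $S$ with $i\le k-1$, and therefore $M^{-1}K\tilde s=\mathcal A\tilde s$. It follows that
$$e:=M^{-1}(g+K\tilde s)=-\mathcal Ap(\mathcal A)s,\qquad e^\top Me\le\frac{s^\top Ks}{(2k+1)^2}\le\frac1\kappa .$$
By (2), $\|e\|\le1/\kappa$. The vector $d=\tilde s-e$ satisfies $\|d\|\le3$ and $\|g+Kd\|=\|(M-K)e\|\le3$. Taylor's theorem gives
$$\|\nabla f(x+d)\|\le\|g+Kd\|+4\|d\|+\tfrac1{10}(1+\|d\|)+\tfrac12\|d\|^2\le20 .\qquad■$$

**Theorem 2.1.** *For all $n\ge1$ and $L,\Gamma,\epsilon>0$, there is a deterministic method whose cost on $\mathcal F_n(L,\Gamma)$ is $\mathcal O(n^2+n^{4/3}T)$, with an absolute constant.*

**Proof:** Apply Algorithm 2.1 to $f(\Delta x)/(L\Delta^3)$, where $\Delta=\sqrt{\epsilon/(20L)}$. This function has a $1$-Lipschitz Hessian and initial gap at most $20^{3/2}T$. The gradient tolerance becomes $20$.

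Each accepted step has $q(d)\le-1$, so it reduces the function by at least $1-\frac1{10}-\frac1{20}-\frac16>\frac12$. There are thus $\mathcal O(T+1)$ iterations. Each uses $\mathcal O(nk)$ evaluations, and Step 1 uses $\mathcal O(n^2)$ once every $\kappa$ iterations. Both $nk$ and $n^2/\kappa$ are $\mathcal O(n^{4/3})$. ■

## 3. Underdetermined interpolation of quadratics

The values of $x^\top Ax$ on a sample set $Y\subset\mathbb R^N$ determine exactly the projection of the symmetric matrix $A$ onto
$$W=\operatorname{span}\{yy^\top:y\in Y\}.$$
This is the homogeneous counterpart of the projection in [9, Theorem 5.3]. An adversary may change $A$ by any matrix orthogonal to $W$ without contradicting its earlier answers. We use this freedom to keep the minimizers of many quadratics, all with the same Hessian, away from the sample points.

**3.1. Exposure of a direction.** For a subspace $P\subset\mathbb R^N$, let $\operatorname{Sym}(P)$ be the space of symmetric matrices with range in $P$. Put $W|P=\{\Pi_PQ\Pi_P:Q\in W\}$. A matrix in $\operatorname{Sym}(P)$ is orthogonal to $W$ if and only if it is orthogonal to $W|P$.

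**Definition 3.1.** *Let $\{Q_j\}$ be an orthonormal basis of a space $W$ of symmetric matrices. The exposure of $u\in\mathbb R^N$ to $W$ is $e_W(u)=\sum_j\|Q_ju\|^2$.*

The exposure measures how much of the product $Au$ the samples determine. It is a positive semidefinite quadratic form, independent of the basis, with trace $\dim W$. Bessel's inequality gives $e_W(u)\le N\|u\|^2$. Adding one dimension to $W$ increases the exposure of a unit vector by at most one.

When $w$ has small exposure, most changes of the form $w\circ z$ can be hidden by a small correction.

**Lemma 3.1.** *Let $W\subset\operatorname{Sym}(P)$. Let $u,w\in P$ be unit vectors with $\|u-w\|\le1/10$ and $e_W(w)\le N/200$, and put $P'=P\cap u^\perp$. Then there are a subspace $F\subset P'$, of codimension at most $N/8$ in $P'$, and a linear map $\mathcal R:F\to\operatorname{Sym}(P')$ such that*
$$w\circ z+\mathcal R(z)\perp W,\qquad\|\mathcal R(z)\|_F^2\le2\|\Pi_W(w\circ z)\|_F^2,\qquad z\in F.$$

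**Proof:** By the singular value decomposition, $W$ has an orthonormal basis $\{Q_j\}$ whose compressions $Q_j'=\Pi_{P'}Q_j\Pi_{P'}$ are mutually orthogonal. Put $\tau_j=\|Q_j'\|_F$. Then
$$1-\tau_j^2=\|Q_j-Q_j'\|_F^2\le2\|Q_ju\|^2 .$$
Call $j$ exceptional if $\tau_j^2<1/2$. The number of exceptional indices is at most
$$4e_W(u)\le8e_W(w)+8N/100\le N/8 .$$
Let $F$ consist of the $z\in P'$ with $\langle Q_j,w\circ z\rangle=0$ for all exceptional $j$. Define
$$\mathcal R(z)=-\sum_{j\text{ not exceptional}}\tau_j^{-2}\langle Q_j,w\circ z\rangle\,Q_j' .$$
Both claims follow from $\langle Q_i,Q_j'\rangle=\langle Q_i',Q_j'\rangle=\tau_j^2\delta_{ij}$. ■

**3.2. Hiding many minimizers with one Hessian.** Given $\gamma>0$ and an integer $\ell$, consider the following exchange, which has $m=\lfloor\gamma N/\ell\rfloor$ rounds. In round $t$:

- the adversary announces a vector $b_t$;
- the method submits $\ell\lfloor\gamma N\rfloor$ points, one at a time, and receives a number for each;
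- the adversary announces a vector $x_t^*$.

After the last round, the adversary announces a symmetric matrix $A$.

**Theorem 3.1.** *There are absolute constants $\gamma,\rho\in(0,1/2)$ and $N_0$ such that, for $N\ge N_0$ and $3\le\ell\le N^{1/3}$, the adversary can ensure the following.*

*(i) $\frac12I\preceq A\preceq6\ell^2I$, and the answer to every submitted point $x$ was $x^\top Ax$.*

*(ii) $\|b_t\|\le2$ and $Ax_t^*=b_t$ for every $t$.*

*(iii) Every point $x$ submitted in round $t$ satisfies $\|x-x_t^*\|\ge\rho$.*

**Proof:** Put $\theta=1/200$. We take $\gamma$ sufficiently small and then $N_0$ sufficiently large. At any time, $W$ denotes the span of the matrices $xx^\top$ over all points submitted so far. There are at most $\gamma^2N^2$ such points.

*The strategy.* In each round the adversary creates unit vectors $w_1,\dots,w_{3\ell}$; we suppress the round index. It creates the first $\ell$ immediately and announces
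$$b=\ell^{-1/2}(w_1+\dots+w_\ell).$$
It creates one more after each batch of $\lfloor\gamma N\rfloor$ points, and the last $\ell$ when all the points of the round have been submitted.

The adversary also keeps a symmetric matrix $G=I+D$, with $D=0$ before the first round. When $w_{i+1}$ is created, $i\ge1$, a correction $C_i$ is added to $D$. Once $w_i$ has been created and its accompanying correction, if any, has been added, we set
$$\nu_i=G^{-1}w_i,\qquad s_i=1/(w_i^\top\nu_i).$$
Answers are computed from the current matrix
$$A=\ell^2G+(\ell^2-1)\sum s_i\big(w_{i+1}w_{i+1}^\top-w_i\circ w_{i+1}\big).\tag{3}$$
The sum is over all pairs of consecutive vectors of a common round created so far.

The choices are confined to the following subspaces. At the start of a round, let $E$ be spanned by the eigenvectors of $D$ whose eigenvalues exceed $\theta$ in modulus. Let $V_i$ be spanned by the eigenvectors of $C_i$ whose eigenvalues exceed $\theta/\ell$ in modulus, with $V_0=\{0\}$. Let $P_1$ be the orthogonal complement of $E$ and of all the vectors $\nu$ from earlier rounds, and put
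$$P_{i+1}=P_i\cap\nu_i^\perp\cap V_{i-1}^\perp .$$
Because we use $V_{i-1}$ here, $P_{i+1}$ is known before $w_{i+1}$ is chosen. We will maintain three conditions.

(a) $w_i\in P_i$. At the time of its creation, $e_{W|P_i}(w_i)\le\gamma N$, and $|w_i^\top x|\le N^{-1/3}\|x\|$ for all points $x$ already submitted.

(b) $C_i\in\operatorname{Sym}(P_i\cap\nu_i^\perp)$ and $\|C_i\|_F\le\gamma^{1/4}$. Adding $C_i$ increases $\|D\|_F^2$ by at most one.

(c) Every change of $A$ is orthogonal to the current $W$.

*Consequences of the conditions.* As long as the conditions have held, all the subspaces defined so far and the current matrix $D$ satisfy
$$\dim P_i\ge3N/4,\qquad\|D\|\le6\theta.\tag{4}$$
Indeed, at most $3\gamma N$ vectors are created in all. Hence $\|D\|_F^2\le3\gamma N$ and $\dim E\le3\gamma N/\theta^2$. Also $\dim V_i\le\sqrt\gamma\,\ell^2/\theta^2$. Since $\ell^3\le N$, the codimension of $P_i$ is at most
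$$3\gamma N/\theta^2+3\gamma N+3\sqrt\gamma\,\ell^3/\theta^2\le N/4 .$$

For the norm bound, split each $C_i$ of the current round into its parts on $V_i$ and on $V_i^\perp$. The latter parts have total norm at most $3\theta$. The spaces $V_i$ and $V_j$ are orthogonal when $|i-j|\ge2$. Summing separately over even and odd indices, the former parts have total norm at most $2\gamma^{1/4}\le2\theta$. All these corrections vanish on $E$, and $D$ had norm at most $\theta$ on $E^\perp$ at the start of the round. Induction over the rounds proves (4). In particular, $0.97\le s_i\le1.03$.

All later corrections annihilate $\nu_i$, so the relation $G\nu_i=w_i$ persists. All later vectors $w_j$, in any round, are orthogonal to $\nu_i$. By the symmetry of $G$, we get $w_i^\top\nu_j=0$ for any two distinct vectors. The vectors $\sqrt{s_i}\,G^{-1/2}w_i$ are therefore orthonormal, and
$$\sum s_iw_iw_i^\top\preceq G,\tag{5}$$
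with the sum taken over all rounds.

The matrix in parentheses in (3) equals $(w_i-w_{i+1})(w_i-w_{i+1})^\top-w_iw_i^\top$. It lies between $-w_iw_i^\top$ and $w_iw_i^\top+2w_{i+1}w_{i+1}^\top$. Hence $G\preceq A\preceq5\ell^2G$, which together with (c) gives (i). Relation (5) also gives $\|b\|\le\sqrt2$.

*Maintaining the conditions.* Suppose $w_{i+1}$ is to be created. At most $\gamma N$ points have been submitted since $w_i$ was created, so $e_{W|P_i}(w_i)\le2\gamma N$. By (4), the unit vector $u$ in the direction of $\Pi_{P_i}\nu_i$ is within $1/10$ of $w_i$. Lemma 3.1, applied to $W|P_i$, supplies $F$ and $\mathcal R$, with $P'=P_i\cap\nu_i^\perp$.

Put $W'=W|P'$. Choose $z$ uniformly on the unit sphere of
$$\{z\in F\cap P_{i+1}:\ \langle D,\mathcal R(z)\rangle=0\},$$
a subspace of dimension at least $N/2$. Set
$$w_{i+1}=z,\qquad C_i=-(1-\ell^{-2})s_i\big(\Pi_{W'}(zz^\top)+\mathcal R(z)\big)\in\operatorname{Sym}(P').$$
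The change in $A$ is
$$(\ell^2-1)s_i\Big[\big(zz^\top-\Pi_{W'}(zz^\top)\big)-\big(w_i\circ z+\mathcal R(z)\big)\Big].$$
Both terms in the brackets are orthogonal to $W$, so (c) holds. By (1),
$$\begin{aligned}
\mathbb E\|\mathcal R(z)\|_F^2&\le16\,e_{W|P_i}(w_i)/N\le32\gamma,\\
\mathbb E\|\Pi_{W'}(zz^\top)\|_F^2&\le2/N+8\gamma^2\le\gamma,\\
\mathbb E|\langle D,C_i\rangle|&\le2\,\mathbb E|z^\top\Pi_{W'}(D)z|\le4\|D\|_F/\sqrt N\le4\sqrt{3\gamma},\\
\mathbb E\,e_{W|P_{i+1}}(z)&\le2\gamma^2N .
\end{aligned}$$
In the third line we bounded the nuclear norm by $\sqrt N$ times the Frobenius norm.

By Markov's inequality, condition (b) or the exposure condition in (a) fails with probability $\mathcal O(\sqrt\gamma)$. The last condition in (a) fails with probability at most $2N^2\exp(-N^{1/3}/4)$. A suitable $z$ therefore exists. The first vector of a round is chosen in $P_1$ in the same way. It has to satisfy only (a), and it does not change $A$.

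*The minimizer.* At the end of the round, put $k=3\ell$ and $c_i=(\ell^2-1)s_i$. Let $\beta_i=\ell^{-1/2}$ for $i\le\ell$ and $\beta_i=0$ otherwise. Let $a_1,\dots,a_k$ solve the positive definite tridiagonal system
$$s_ia_i+J_i-J_{i-1}=\beta_i,\qquad J_i=c_i(a_i-a_{i+1}),\qquad i=1,\dots,k,\tag{6}$$
where $J_0=0$ and $a_{k+1}=0$. The adversary announces
$$x^*=\sum_{i=1}^ka_is_i\nu_i .$$
Then $w_i^\top x^*=a_i$ and $Gx^*=\sum a_is_iw_i$, and $x^*$ is orthogonal to the vectors $w$ of every other round. Thus (3) and (6) give $Ax^*=b$, now and at all later times. This proves (ii), and $\|x^*\|\le3$.

*Distance from the sample points.* Define $\xi_1=1$ and $c_i(\xi_{i+1}-\xi_i)=\sum_{j\le i}s_j\xi_j$. This sequence increases and satisfies $\xi_{i+1}\le(1+4/\ell)\xi_i$, so $\xi_{k+1}\le e^{12}$. Multiplying (6) by $\xi_i$ and summing by parts gives
$$J_k\xi_{k+1}=\sum_i\beta_i\xi_i\ge\sqrt\ell .$$
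For $i>\ell$ we have $J_{i-1}=J_i+s_ia_i$. Backward induction shows that, for these indices,
$$J_i\ge J_k,\qquad a_i\ge(k+1-i)J_k/(2\ell^2).$$
The vector $v=\ell^{-1/2}\sum_{i>2\ell}w_i$ therefore satisfies $v^\top x^*\ge e^{-12}/4$, and $\|v\|\le\sqrt2$ by (5).

The vectors making up $v$ were created after all the points $x$ of the round were submitted. By (a),
$$|v^\top x|\le\sqrt\ell\,N^{-1/3}\|x\|\le N^{-1/6}\|x\| .$$
If $\|x\|\ge4$, then $\|x-x^*\|\ge1$. Otherwise $\sqrt2\,\|x-x^*\|\ge e^{-12}/4-4N^{-1/6}$. Thus (iii) holds with $\rho=e^{-12}/8$. ■

## 4. The lower bound

Take $\ell$ of order $N^{1/3}$ in Theorem 3.1. One matrix then absorbs order $N^2$ evaluations in order $N^{2/3}$ rounds. We will link the rounds so that each lowers the objective by $\mathcal O(1)$. The matrix has norm $\mathcal O(N^{2/3})$, so it can be exchanged for a new one over a distance $\mathcal O(N^{2/3})$, with bounded third derivatives. This gives order $N^2/N^{2/3}$ evaluations per unit of decrease. It remains to make the links without creating stationary points.

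**4.1. Stages.** Fix a smooth nondecreasing function $S$, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $\zeta(x)=1-S(\|x\|-1)$. For $\|b\|\le2$, the gradient of $\zeta(x/R)b^\top x$ is bounded independently of $R$. Fix an absolute constant $R\ge6$ for which this bound is at most $R/2-1$.

We consider Euclidean variables $z$ whose first $N$ coordinates form the vector $x$.

**Definition 4.1.** *Let $d,M\ge1$. Let $\Phi\ge0$ be smooth, with $\Phi(0)=0$ and $\|\mathcal D^3\Phi\|\le M$. A pair $(h,g)$ of smooth functions, with $0\le g\le1$, is a stage of size $d$ and constant $M$ over $\Phi$ if:*

*(S1) $\|\mathcal D^jh\|\le Md^{3-j}$ for $j=0,\dots,3$, and $|h|\le Md$ where $\|x\|\le R$;*

*(S2) $\|\mathcal D^jg\|\le M/d$ for $j=1,2,3$;*

*(S3) $x^\top\nabla_x(\Phi+h)\ge\|x\|$ and $\nabla_xg=0$ where $\|x\|\ge R$;*

*(S4) $\|\nabla(\Phi+h)\|\ge1/M$ where $g<1$.*

The objective is $\Phi+h$, and $g$ signals that the stage has been completed. By (S3), the infimum of the objective is unchanged if we restrict to $\|x\|\le R$. Hence
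$$(\Phi+h)(0)-\inf(\Phi+h)\le2Md.\tag{7}$$

**Definition 4.2.** *A family of stages resists $q$ evaluations if an adversary can answer $q$ adaptive requests for values of $h$, and then announce a member $(h,g)$ of the family that agrees with the answers and has $g=0$ at every requested point.*

**4.2. Composition of stages.** Let $(h_i,g_i)$, $i=1,\dots,r$, be stages of size $d$ and constant $M$ over the same $\Phi$. Introduce new variables $u_1,\dots,u_r\in\mathbb R^k$, and take unit vectors $v_1,\dots,v_r\in\mathbb R^k$. With $[u]=(1+\|u\|^2)^{1/2}$, put
$$y_i=v_i^\top u_i/d-\tfrac14[u_i/d].$$
Let $\omega(y)=(1-S(y-2))^2$ and $U_i=\sum_{j\le i}\omega(y_j)$, with $U_0=0$. Define
$$\chi_i=S(U_i)-S(U_{i-1})\quad(i<r),\qquad\chi_r=1-S(U_{r-1}).$$
These weights are nonnegative and sum to one. They select the first index whose $y_i$ is small.

Let $\lambda_i=4$ for $i<r$ and $\lambda_r=4r$, and put
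$$\sigma_i(y)=\int_0^yS(t)S(\lambda_i+1-t)\,dt,\qquad\psi(y)=\frac1{1+e^{-y}}.$$
Thus $\sigma_i$ vanishes for $y\le0$, is nondecreasing, has slope one on $[1,\lambda_i]$, and is at most $\lambda_i+1$. With $\eta=1/(2M^2)$, $\delta=\eta/16$, and a constant $K$, define
$$\begin{aligned}
\Phi^+&=\Phi(z)+\delta d\sum_i\big([u_i/d]-1\big),\\
h^+&=\sum_i\chi_i\,\big(h_i(z)-\eta d\,g_i(z)\psi(y_i)\big)-Kd\sum_i\sigma_i(y_i),\\
g^+&=S(y_r/r).
\end{aligned}\tag{8}$$

**Lemma 4.1.** *There are $K$ and $M^+$, depending only on $M$, such that $(h^+,g^+)$ is a stage of size $rd$ and constant $M^+$ over $\Phi^+$.*

**Proof:** In this proof, $C$ denotes constants depending at most on $M$.

*Derivative bounds.* Consider a unit speed line whose velocity in the block $u_i$ has norm $\alpha_i$, so that $\sum\alpha_i^2\le1$. Along this line, $|y_i^{(j)}|\le C(\alpha_i/d)^j$ for $j=1,2,3$. Since $|\omega'|\le C\sqrt\omega$, the functions $\omega_i=\omega(y_i)$ satisfy
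$$|\omega_i^{(j)}|\le Cd^{-j}(\omega_i+\alpha_i^2),\qquad j=0,\dots,3.$$
At a given point, $\chi_i$ vanishes locally if $U_{i-1}>1$. The remaining indices form an initial segment on which $\sum\omega_i\le2$. For those among them with $i<r$, the formula
$$\chi_i=\omega_i\int_0^1S'(U_{i-1}+t\omega_i)\,dt$$
gives $|\chi_i^{(j)}|\le Cd^{-j}(\omega_i+\alpha_i^2)$. Since the weights sum to one, we obtain
$$\sum_i|\chi_i^{(j)}|\le Cd^{-j},\qquad j=0,\dots,3.\tag{9}$$
The same computation, with $y_1,\dots,y_r$ regarded as independent variables, gives $\sum_i|\partial\chi_i/\partial y_e|\le C$ for every index $e$. By (S1), we can therefore fix $K=K(M)$ so that
$$\partial h^+/\partial y_e\le-2d\qquad\text{if }\|x\|\le R\text{ and }1\le y_e\le\lambda_e.\tag{10}$$

The $j$-th derivative of $h_i-\eta d\,g_i\psi(y_i)$ is at most $Cd^{3-j}$ in modulus. By (9) and Leibniz's rule, the same is true of the first sum in $h^+$. That sum is at most $Cd$ in modulus where $\|x\|\le R$. The last term of $h^+$ and its first three derivatives are bounded by $Crd$, $C\sqrt r$, $C/d$, and $C/d^2$, respectively. This proves (S1).

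The bounds on $y_r^{(j)}$ give (S2), and the requirements on $\Phi^+$ are immediate. Where $\|x\|\ge R$, the vector $\nabla_x(\Phi^++h^+)$ is a convex combination of the vectors $\nabla_x(\Phi+h_i)$. As $g^+$ does not depend on $x$, this proves (S3).

*The gradient bound.* Take a point with $g^+<1$, so that $y_r<r$. By (S3) we may assume $\|x\|\le R$.

The derivative of $y_e$ along $v_e$ is at least $3/(4d)$. If $y_e\in[1,\lambda_e]$ for some $e$, then by (10) the derivative of $\Phi^++h^+$ in that direction is at most $\delta-3/2\le-1$.

Otherwise $y_r<1$. Let $e$ be the first index with $y_e<1$. All earlier indices have $y_i>4$, so $\chi_e=1$ in a neighborhood of the point. If $g_e(z)<1$, then
$$\|\nabla_z(\Phi^++h^+)\|\ge1/M-\eta M=1/(2M).$$
If $g_e(z)=1$, write $u=u_e/d$. The gradient in the block $u_e$ is
$$\delta\frac{u}{[u]}-\mu\Big(v_e-\frac{u}{4[u]}\Big),\qquad\mu=\eta\psi'(y_e)+K\sigma_e'(y_e)\ge0.\tag{11}$$
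For $-1\le y_e<1$ we have $\mu\ge\eta/6$. The inner product of (11) with $v_e$ is then at most $\delta-\eta/8=-\delta$.

For $y_e<-1$ we have $\|u\|\ge1/2$, and the inner product of (11) with $u$ is
$$\delta\frac{\|u\|^2}{[u]}-\mu\Big(y_e+\frac1{4[u]}\Big)\ge\frac\delta3\|u\| .$$
This proves (S4). ■

**Lemma 4.2.** *Suppose that a family of stages, with common $d$, $M$, and $\Phi$, resists $q$ evaluations. If $rq<e^{k/32}$, the family of their compositions (8) resists $rq$ evaluations.*

**Proof:** Divide the requests into $r$ periods of length $q$. In period $e$, pass the $z$-part of each request to a new copy of the given adversary, and regard its answer as $h_e(z)$. Return
$$\sum_{i<e}\chi_i\big(h_i(z)-\eta d\,g_i(z)\psi(y_i)\big)+\big(1-S(U_{e-1})\big)h_e(z)-Kd\sum_{i<e}\sigma_i(y_i).\tag{12}$$
Apart from $h_e(z)$, this involves only objects fixed in earlier periods.

At the end of the period, the copy announces $(h_e,g_e)$. Choose $v_e$ so that $v_e^\top u_e\le\|u_e\|/4$ for every request made so far. This is possible by (1), because $rq<e^{k/32}$.

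With these choices, a request from period $e$ has $g_e(z)=0$ and $y_i<0$ for all $i\ge e$. Hence (12) equals $h^+$ there, and $g^+=0$. ■

We now apply the composition to the rounds of Theorem 3.1.

**Lemma 4.3.** *Let $N$ be large, $\ell=\lfloor N^{1/3}\rfloor$, $m=\lfloor\gamma N/\ell\rfloor$, and $N^2<e^{k/32}$. In dimension $N+mk$ there is a family of stages of size $m$, with a common $\Phi$ and an absolute constant, that resists $m\ell\lfloor\gamma N\rfloor$ evaluations.*

**Proof:** For $A$, $b_t$, and $x_t^*$ as in Theorem 3.1, put
$$\begin{aligned}
\Phi_A(x)&=3\ell^2\|x\|^2-\tfrac12\zeta(x/\ell^2)\,x^\top(6\ell^2I-A)x,\\
h_t(x)&=-\zeta(x/R)\,b_t^\top x,\qquad g_t(x)=\zeta\big(2(x-x_t^*)/\rho\big).
\end{aligned}$$
By scaling, the function $\Psi_A=\Phi_A-3\ell^2\|x\|^2$ satisfies
$$\|\mathcal D^j\Psi_A\|\le C\ell^{2(3-j)}\quad(0\le j\le3),\qquad|\Psi_A|\le C\ell^2\quad\text{where }\|x\|\le R,\tag{13}$$
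with $C$ absolute. Since $6\ell^2I-A\succeq0$ and $\zeta$ is radially nonincreasing, we have $\Phi_A\ge0$ and
$$x^\top\nabla\Phi_A(x)\ge x^\top Ax\ge\|x\|^2/2 .$$

Each $(h_t,g_t)$ is a stage of size one over $\Phi_A$, with an absolute constant. Indeed, (S1) and (S2) are clear. Condition (S3) follows from the choice of $R$ and from $\|x_t^*\|\le4$. Finally, if $\|x\|\le R\le\ell^2$ and $g_t(x)<1$, the gradient is $A(x-x_t^*)$, which has norm at least $\rho/4$.

Compose these $m$ stages by (8). Follow the proof of Lemma 4.2, using round $t$ of Theorem 3.1 in period $t$. The function $h_t$ is known at the start of the period, and $g_t$ at its end. By (iii), $g_t$ vanishes at the requests of that period. At every request, the answer $x^\top Ax$ also determines $\Psi_A(x)$.

We can therefore move $\Psi_A$ from $\Phi_A^+$ to $h^+$. The remaining base function is independent of the adversary's choices. Since $\ell^2\le2m/\gamma$, the bounds (13) show that (S1) still holds, with size $m$ and an absolute constant. Conditions (S2)–(S4) are unaffected. ■

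**4.3. The number of evaluations.**

**Theorem 4.1.** *For each $a\ge1$ there are positive constants $c_a,C_a,n_a$ with the following property. Let $n\ge n_a$, and suppose that $T=\Gamma L^{1/2}\epsilon^{-3/2}$ satisfies*
$$C_an^{2/3}\le T\le n^a .$$
*For every deterministic method there is an infinitely differentiable $f\in\mathcal F_n(L,\Gamma)$ such that $\|\nabla f\|>\epsilon$ at each of the first $\lfloor c_an^{4/3}T\rfloor$ points generated.*

**Proof:** Put $N=\lfloor n/2\rfloor$, $k=\lfloor n^{1/4}\rfloor$, and $J=\lceil2a\rceil$. We start from the family of Lemma 4.3 and apply the composition $J$ more times, with the same $r$ each time. By Lemma 4.1, the resulting constant $M$ depends only on $a$. In particular, it does not depend on $r$.

Take $C_a=8M^3$. Since $m\le n^{2/3}$, the integer
$$r=\Big\lfloor\big(T/(8M^3m)\big)^{1/J}\Big\rfloor$$
lies between $1$ and $\sqrt n$. The final size $d=mr^J$ satisfies
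$$2^{-J}T\le8M^3d\le T .$$
For large $n$, the number of variables is $N+(m+Jr)k\le n$. We let the functions be independent of any remaining coordinates.

Put $q=d\ell\lfloor\gamma N\rfloor$. For large $n$ we have $q\le n^{a+2}<e^{k/32}$. By Lemma 4.2, the final family resists $q$ evaluations, and $q\ge c_an^{4/3}T$ for a suitable $c_a>0$.

For a member $(h,g)$ of this family, with common base $\Phi$, define
$$f(z)=2M\beta\epsilon\,(\Phi+h)(z/\beta),\qquad\beta=2M\sqrt{\epsilon/L}.$$
Then $\|\mathcal D^3f\|\le4M^2\epsilon/\beta^2=L$. By (7),
$$f(0)-\inf f\le8M^3d\,\epsilon^{3/2}L^{-1/2}\le\Gamma .$$
Thus $f\in\mathcal F_n(L,\Gamma)$. Each evaluation of $f$ corresponds to one evaluation of $h$. The adversary therefore produces a member for which $g(z/\beta)=0$ at each of the first $q$ points $z$ of the method. By (S4), $\|\nabla f\|\ge2\epsilon$ at all of them. ■

## 5. Underdetermined vs. complete models

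When $T\ge n^{2/3}$, the term $n^2$ in Theorem 2.1 is dominated by $n^{4/3}T$. The two bounds then match.

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, the least worst case cost of a deterministic method on $\mathcal F_n(L,\Gamma)$ is $\Theta(n^{4/3}\Gamma L^{1/2}\epsilon^{-3/2})$, with constants depending only on $a$.*

Consider, in this range, a deterministic method that spends $\mathcal O(n^2)$ evaluations on an initial model and at most $p$ on each iteration. Once $T/n^{2/3}$ is large enough, it needs $\Omega(n^{4/3}T/p)$ iterations in the worst case. With $p=\mathcal O(n)$ it thus loses a factor of order at least $n^{1/3}$ against the iteration bound for exact second derivatives. No choice of basis, updating rule, or geometry management avoids this loss.

Conversely, rebuilding a complete interpolation or regression model at every iteration is unnecessary. Algorithm 2.1 keeps the $\mathcal O(T+1)$ iteration bound while sampling curvature on a subspace of dimension $\mathcal O(n^{1/3})$ and rebuilding only once every $\lceil n^{2/3}\rceil$ iterations.

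**Remark 5.1.** The adversary in Theorem 3.1 adapts to the sample points, so the lower bound is proved only for deterministic methods. We have not determined the complexity for $T<C_an^{2/3}$ or for $T$ superpolynomial in $n$. The threshold $n_a$ supplied by the proof is very large. The upper bound uses exact values and differencing steps much shorter than the optimization steps, and it makes no claim about noisy functions.
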